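# The Memory Complexity of Discounted Partially Observed Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much memory near-optimal control requires in a discounted partially observed Markov decision process (POMDP), without filter stability, observability or mixing. Performance is measured by the time-averaged gap between the optimal value of the current history and the value that the policy attains from it. For $A$ actions and discount factor $\beta$, let
$$\kappa=\max\Big\{2,\ 1+\frac{\ln A}{\ln(1/\beta)}\Big\}.$$
Every POMDP with $S$ hidden states has an $\varepsilon$-optimal time-invariant policy that reads only the last $\tilde O(\varepsilon^{-\kappa}\ln S)$ periods. Conversely, with $M$ possible observations and $S\ge\mathrm{poly}(\varepsilon^{-1}\ln M)$, some POMDP forces every $\varepsilon$-optimal controller to keep $\tilde\Omega(\varepsilon^{-\kappa}\ln S\ln M)$ bits. In the worst case, therefore, a sliding window is the most compact memory possible, up to powers of $\ln(1/\varepsilon)$. The same exponent governs learning from one trajectory of an unknown model. The number of periods needed scales as $\varepsilon^{-\kappa}$. If learning parity with noise takes nearly exponential time, the computation needed for $S=\mathrm{poly}(1/\varepsilon)$ is $\exp(\varepsilon^{-\kappa\pm o(1)})$.

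## 1 Introduction

We study a decision-maker (DM) who controls a system with a hidden state over an infinite horizon. In each period the DM takes an action and receives an observation, which includes a reward. Future rewards are discounted. An optimal action can depend on observations made arbitrarily long ago, whereas an implementable policy retains a bounded amount of information. The two usual designs are a sliding window of recent actions and observations, and a recurrent memory that is free to encode the past in any way. How long must the window be, and how much can a recurrent memory save?

In this paper, we answer both questions for general POMDPs, up to logarithmic factors in the accuracy. The criterion is the time-averaged value gap used in the regret analysis of discounted problems (Liu and Su 2020, Zhou et al. 2021).

Existing bounds on the window length restrict the model so that the distant past becomes irrelevant. White and Scherer (1994) use an ergodicity coefficient. Kara and Yüksel (2022, 2023) and Demirci et al. (2024) rely on stability of the filter. For finite horizons, Golowich et al. (2022a,b) assume that observations separate beliefs, and Efroni et al. (2022) assume that a short window determines the state. Jordan and Kamgarpour (2026) learn window policies under filter stability, and remark that guarantees without such forgetting seem hopeless. For the average-reward criterion, Yu and Bertsekas (2008) prove near-optimality of finite memory, without a rate, when the optimal reward does not depend on the initial distribution. Even-Dar et al. (2005) learn connected POMDPs without resets.

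The closest work that leaves the dynamics unrestricted concerns prediction. Sharan et al. (2018) show that a window of length $\Theta(\varepsilon^{-2}\ln S)$ is necessary and sufficient to predict a hidden Markov model with average $\ell_1$ error $\varepsilon$. They also prove computational lower bounds. Their model has no actions, and their information-theoretic lower bound applies only to windows. Control adds a difficulty: accurate predictions along the observed path say nothing about the actions that were not taken. A DM who forgets must keep exploring, and the cost of this exploration changes the exponent from $2$ to $\kappa$. With two actions and $\beta=0.9$, for example, $\kappa\approx7.58$. We know of no earlier matching bounds on the memory needed to control a general discounted POMDP.

### 1.1 Contributions

**We show that a window of length $\tilde O(\varepsilon^{-\kappa}\ln S)$ suffices in every POMDP (Theorem 1).** The policy needs no clock, and the bound does not depend on the number of observations. The main tool is a randomized decision rule that pays for exploration from a running budget.

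**We show that no controller can substantially compress this window (Theorem 2).** The lower bound covers all randomized and time-varying finite-state controllers, with unlimited computation and full knowledge of the model. It matches the number of bits in the window in its dependence on $S$ and $M$, and in the exponent of $1/\varepsilon$.

**We show that $\kappa$ also determines the cost of learning (Proposition 7.1 and Theorems 3 and 4).** It is the exact exponent of $1/\varepsilon$ in the number of periods needed. For fixed accuracy and alphabets, every POMDP can be learned in time polynomial in $S$. Under an assumption on learning parity with noise (LPN), the power of $1/\varepsilon$ in the logarithm of this running time cannot be lowered.

### 1.2 Structure of the paper

Sections 2 and 3 specify the model and the performance criterion. Section 4 develops the decision rule and bounds its regret by its forecast error. Sections 5 and 6 prove the upper and lower bounds on memory. Section 7 treats unknown models, and Section 8 discusses the scope of the results.

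## 2 Model Setup

Section 2.1 describes the controlled process, and Section 2.2 the two classes of policies that we compare. We fix $A\ge2$ and $\beta\in(0,1)$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on these two quantities. A tilde hides only powers of $\ln(1/\varepsilon)$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats. Table 1 lists the recurring symbols.

| Notation | Meaning |
|---|---|
| $S,\ A,\ M$ | Numbers of hidden states, actions and observations |
| $X_t,\ U_t,\ Y_t,\ R_t$ | Hidden state, action, observation and reward in period $t$ |
| $H_t$ | Actions and observations before period $t$ |
| $p,\ q$ | True and forecast laws of the next observation |
| $V^*,\ \Delta$ | Optimal value and Bellman gap |
| $\mathcal R_t,\ \overline{\mathcal R}(T)$ | Expected residual regret and its time average |
| $N,\ B$ | Window length and number of bits of memory |

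*Table 1: Recurring notation.*

### 2.1 Partially Observed Process

The hidden state lies in a set $\mathcal X$ of size $S\ge2$. Actions lie in $\mathcal U=\{0,\dots,A-1\}$, and observations in a set $\mathcal Y$ of size $M$. The law of $X_0$ is arbitrary. Given the past and the action $U_t$, the pair $(X_{t+1},Y_t)$ is drawn from a kernel $P(\cdot,\cdot\mid X_t,U_t)$. The reward is $R_t=r(Y_t)$ for a known function $r:\mathcal Y\to[0,1]$. No condition is placed on $P$.

The history is $H_t=(U_0,Y_0,\dots,U_{t-1},Y_{t-1})$. We write $huy$ for the string $h$ followed by the pair $(u,y)$. Bayes' rule gives the law of the hidden state after $h$, and hence the law $p(\cdot\mid h,u)$ of the next observation. Neither depends on the policy. After an impossible history, we take the law of the hidden state to be uniform.

Let $q_0$ be defined like $p$, but with $X_0$ uniform. It is the forecast of a DM who has just forgotten everything. The following lemma is a controlled, pathwise version of the $\ln S$ information bound of Sharan et al. (2018).

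**Lemma 2.1.** *Let $h$ be a history and $(u_0,y_0,\dots,u_{L-1},y_{L-1})$ a continuation, and let $s_t$ consist of the first $t$ pairs of the continuation. Then*
$$\prod_{t<L}p(y_t\mid hs_t,u_t)\le S\prod_{t<L}q_0(y_t\mid s_t,u_t).\tag{1}$$

*Proof of Lemma 2.1.* Let $f(x)$ be the probability of these observations when these actions are applied from hidden state $x$. The left side is a weighted average of $f$, and the right side is $\sum_x f(x)$. ∎

### 2.2 Policies with Limited Memory

**Definition.** A *window policy of length $N$* draws $U_t$ from a fixed kernel given the last $\min\{t,N\}$ pairs of $H_t$.

**Definition.** A *$B$-bit controller* has a memory $Z_t$ with at most $2^B$ values. It draws $U_t$ given $Z_t$, and then draws $Z_{t+1}$ given $(Z_t,U_t,Y_t)$. Both kernels may depend on $t$ and on the model.

A window policy of length $N$ is a controller with $N\log_2(AM)+1$ bits.

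## 3 Performance Criterion

Let $V^*(h)\in[0,1/(1-\beta)]$ be the largest expected discounted reward attainable after $h$ by a DM who knows the model and has unlimited memory. The *Bellman gap* is
$$\Delta(h,u)=V^*(h)-\sum_y p(y\mid h,u)\,[r(y)+\beta V^*(huy)].$$
By the Bellman equation, $0\le\Delta\le1/(1-\beta)$, and every history has an action with zero gap. We abbreviate $\Delta_t=\Delta(H_t,U_t)$.

**Definition.** The *expected residual regret* of a policy in period $t$, and its time average, are
$$\mathcal R_t=\mathbb E\Big[V^*(H_t)-\sum_{j\ge0}\beta^jR_{t+j}\Big],\qquad \overline{\mathcal R}(T)=\frac1T\sum_{t<T}\mathcal R_t.$$
The policy is *$\varepsilon$-optimal* if $\limsup_{T\to\infty}\overline{\mathcal R}(T)\le\varepsilon$.

The same value gap underlies the sample complexity of exploration (Kakade 2003). We take the name, and the identity in the next lemma, from Adelman et al. (2024), who adapt the identity from Hernández-Lerma (1989).

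**Lemma 3.1.** *Every policy satisfies $\mathcal R_t=\sum_{j\ge0}\beta^j\,\mathbb E\Delta_{t+j}$. Consequently,*
$$\overline{\mathcal R}(T)\le\frac1{(1-\beta)T}\sum_{t<T}\mathbb E\Delta_t+\frac1{(1-\beta)^2T}.\tag{2}$$

*Proof of Lemma 3.1.* The definition of $\Delta$ gives $\mathcal R_t=\mathbb E\Delta_t+\beta\mathcal R_{t+1}$. Iterating yields the identity. Summing over $t<T$ yields
$$(1-\beta)\sum_{t<T}\mathcal R_t=\sum_{t<T}\mathbb E\Delta_t+\beta(\mathcal R_T-\mathcal R_0),$$
and (2) follows because $0\le\mathcal R_t\le1/(1-\beta)$. ∎

## 4 Gap Weighting with a Budget

This section converts an arbitrary forecaster into a policy for a block of $L$ periods. Section 4.1 defines the policy and Section 4.2 bounds its Bellman gaps. Given $\eta\in(0,1)$, set
$$K=\Big\lceil\frac{\ln(1/\eta)}{\ln(1/\beta)}\Big\rceil,\qquad \Gamma=\frac{AK^3\eta^{1-\kappa}}{2(1-\beta)^2}.$$
Then $\beta^K\le\eta$ and
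$$(A\beta)^k\le\eta^{2-\kappa}\qquad\text{for }0\le k<K.\tag{3}$$
Indeed, $\kappa=2$ when $A\beta\le1$, and otherwise $\kappa-2=\ln(A\beta)/\ln(1/\beta)$.

### 4.1 Decision Rule

A *forecaster* $q$ assigns a law $q(\cdot\mid s,u)$ on $\mathcal Y$ to each action $u$ and each string $s$ of fewer than $L$ pairs. Put $W(s)=0$ for strings of $L$ pairs, and define recursively
$$Q(s,u)=\sum_yq(y\mid s,u)[r(y)+\beta W(suy)],\qquad W(s)=\max_uQ(s,u).$$
The *forecast gap* is $g(s,u)=W(s)-Q(s,u)$. For each $s$, fix an action $\hat u(s)$ with zero forecast gap.

The policy $\sigma$ carries a budget $w(s)$, equal to $\eta$ for the empty string. It plays each $u\ne\hat u(s)$ with probability
$$\sigma(u\mid s)=\frac1A\cdot\frac{w(s)}{w(s)+(K+1)g(s,u)},$$
and plays $\hat u(s)$ with the remaining probability, which is at least $1/A$. Whichever action $u$ is played, the budget becomes
$$w(suy)=\frac{w(s)}{A\,\sigma(u\mid s)}-g(s,u)+\eta.\tag{4}$$

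With a constant budget, these probabilities are the inverse gap weighting of Abe and Long (1999). Foster and Rakhlin (2020) use it to reduce contextual bandits to regression, and Foster et al. (2021) extend such reductions to episodic problems. The new element is (4). It raises the budget after a costly action, so that a run of costly actions is penalized once, through its total cost, rather than at every step.

Within a block, we number the periods from $0$ and write $s_t$ for the first $t$ pairs. We put $w_t=w(s_t)$ and $g_t=g(s_t,U_t)$.

**Lemma 4.1.** *(a) Under $\sigma$ and any law of the observations, $\sum_{t<L}\mathbb Eg_t\le\eta L$.*

*(b) Along any string, if $k<K$, $t+k<L$ and $G\ge\sum_{j=0}^k\beta^jg_{t+j}$, then*
$$\prod_{j=0}^k\sigma(U_{t+j}\mid s_{t+j})\ge\frac{\eta\,\beta^k}{eKA^{k+1}(2\eta+G)}.$$

*Proof of Lemma 4.1.* If $U_t\ne\hat u(s_t)$, then (4) gives $w_{t+1}=w_t+Kg_t+\eta$. Otherwise $g_t=0$ and $\eta\le w_{t+1}\le w_t+\eta$. In both cases,
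$$Kg_t+\eta\le w_{t+1}\le w_t+Kg_t+\eta.\tag{5}$$

Averaging (4) over $u\sim\sigma(\cdot\mid s_t)$ gives $\mathbb E[w_{t+1}+g_t\mid s_t]=w_t+\eta$. Summing over $t$ proves (a), since $w_L\ge\eta=w_0$.

For (b), equation (4) and the lower bound in (5) give
$$\sigma(U_t\mid s_t)=\frac{w_t}{A(w_{t+1}+g_t-\eta)}\ge\frac{w_t}{A(1+1/K)\,w_{t+1}}.$$
The product therefore telescopes to at least $w_t/(eA^{k+1}w_{t+k+1})$. By the upper bound in (5) and $w_t\ge\eta$,
$$\frac{w_{t+k+1}}{w_t}\le1+K+\frac{K\beta^{-k}G}{\eta}\le\frac{K\beta^{-k}(2\eta+G)}{\eta}.\qquad∎$$

### 4.2 From Forecast Error to Regret

The next result requires the forecasts to be accurate only along the path that $\sigma$ generates.

**Proposition 4.2.** *Run $\sigma$ for $L$ periods after any history $h$, and let $D_t=\mathrm{KL}\big(p(\cdot\mid hs_t,U_t)\,\|\,q(\cdot\mid s_t,U_t)\big)$. Conditionally on $h$,*
$$\sum_{t<L}\mathbb E\Delta(hs_t,U_t)\le5\eta L+\frac2{1-\beta}+\Gamma\sum_{t<L}\mathbb ED_t.$$

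*Proof of Proposition 4.2.* Put $W_t=W(s_t)$ and $F_t=V^*(hs_t)-W_t$, and let
$$\xi_t=\sum_y\big[p(y\mid hs_t,U_t)-q(y\mid s_t,U_t)\big]\,[r(y)+\beta W(s_tU_ty)].$$
The last bracket lies in $[0,1/(1-\beta)]$, so Pinsker's inequality gives
$$\xi_t^2\le\frac{D_t}{2(1-\beta)^2}.\tag{6}$$
Under any policy,
$$\mathbb E[R_t+\beta W_{t+1}-W_t\mid s_t,U_t]=\xi_t-g_t.\tag{7}$$

We first bound $F_t$. Fix $t$ and $s_t$, and let $K_t=\min\{K,L-t\}$. Write $\mathbb E^*$ for expectation when a deterministic optimal policy is followed from $hs_t$. Let $G=\sum_{k<K_t}\beta^kg_{t+k}$. Telescoping (7) and the Bellman equation over $K_t$ periods gives
$$F_t\le\mathbb E^*\Big[\sum_{k<K_t}\beta^k\xi_{t+k}-G\Big]+\frac{\beta^{K_t}}{1-\beta}.\tag{8}$$

Let $\Pi_k=\prod_{j=0}^k\sigma(U_{t+j}\mid s_{t+j})$ and $\lambda=eAK^2\eta^{1-\kappa}/4$. The inequality of arithmetic and geometric means, Lemma 4.1(b) and (3) yield
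$$\beta^k\xi_{t+k}\le\lambda\Pi_k\xi_{t+k}^2+\frac{\beta^{2k}}{4\lambda\Pi_k},\qquad
\frac{\beta^{2k}}{4\lambda\Pi_k}\le\frac{(A\beta)^k(2\eta+G)}{K\eta^{2-\kappa}}\le\frac{2\eta+G}{K}.$$
The probability under $\sigma$ of a path of the optimal policy, up to $U_{t+k}$, is $\Pi_k$ times its probability under the optimal policy. Hence $\mathbb E^*[\Pi_k\xi_{t+k}^2]\le\mathbb E[\xi_{t+k}^2\mid s_t]$, where $\mathbb E$ refers to $\sigma$. Substituting into (8) eliminates $G$:
$$F_t\le2\eta+\lambda\sum_{k<K_t}\mathbb E[\xi_{t+k}^2\mid s_t]+\frac{\beta^{K_t}}{1-\beta}.$$
Since $\sum_{t<L}\beta^{K_t}\le\eta L+1/(1-\beta)$, it follows that
$$(1-\beta)\sum_{t<L}\mathbb EF_t\le3\eta L+\frac1{1-\beta}+\lambda K\sum_{t<L}\mathbb E\xi_t^2.\tag{9}$$

By (7), $\mathbb E\Delta(hs_t,U_t)=\mathbb E[F_t-\beta F_{t+1}+g_t-\xi_t]$. Because $F_0\le1/(1-\beta)$ and $F_L\ge0$,
$$\sum_{t<L}\mathbb E\Delta(hs_t,U_t)\le(1-\beta)\sum_{t<L}\mathbb EF_t+\frac1{1-\beta}+\sum_{t<L}\mathbb E\big[g_t+|\xi_t|\big].$$
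By (9), Lemma 4.1(a) and $|\xi_t|\le\eta+\xi_t^2/(4\eta)$, the right side is at most
$$5\eta L+\frac2{1-\beta}+\Big(\lambda K+\frac1{4\eta}\Big)\sum_{t<L}\mathbb E\xi_t^2.$$
Finally, $\lambda K+1/(4\eta)\le AK^3\eta^{1-\kappa}$, and (6) completes the proof. ∎

We will apply the proposition through the chain rule
$$\sum_{t<L}\mathbb ED_t=\mathbb E\ln\prod_{t<L}\frac{p(Y_t\mid hs_t,U_t)}{q(Y_t\mid s_t,U_t)}.\tag{10}$$

## 5 Upper Bound on the Window Length

For $q=q_0$, Lemma 2.1 bounds (10) by $\ln S$. A DM can therefore afford to forget everything once every $L\approx\Gamma\ln S/\eta$ periods. A window policy has no clock to tell it where a block begins, so we let it mark block boundaries with its own actions. The markers are of the kind used in synchronizing codes (Gilbert 1960).

**Lemma 5.1.** *Let $\sigma$ be built from $q_0$. There is a word $z$ of actions, of length $\ell\le2\log_2(SL)+7$, with the following properties.*

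*(a) Two distinct occurrences of $z$ never overlap.*

*(b) After any history, the $L$ actions of a block played by $\sigma$ contain $z$ with probability at most $1/2$.*

*Proof of Lemma 5.1.* Let $a=\lceil\log_2(4SL)\rceil$. Consider the $2^{a-1}$ words $0^a1v1$ with $v\in\{0,1\}^{a-1}$, each of length $\ell=2a+1$.

In such a word, no proper suffix is a prefix. A prefix of length at most $a$ ends in $0$, whereas every suffix ends in $1$. A longer prefix begins with $0^a$, which occurs only at the start of the word. This proves (a).

Now let the observations be generated by $q_0$. The $L$ actions contain at most $L$ of these words, so some word $z$ appears with probability at most $L2^{1-a}\le1/(2S)$. By (1), the probability after any history under $p$ is at most $S$ times larger. ∎

Combining the marker with Proposition 4.2 gives the upper bound.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$. Every POMDP with $S$ hidden states has an $\varepsilon$-optimal window policy of length*
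$$N=O\big(\varepsilon^{-\kappa}\ln^3(1/\varepsilon)\,\ln S\big).$$

*Proof of Theorem 1.* Set $\eta=(1-\beta)\varepsilon/15$, and let $L$ be the least positive integer with
$$\eta L\ge\Gamma\ln S+\frac{2\log_2(SL)+9}{1-\beta}.$$
Then $L=O(\eta^{-\kappa}K^3\ln S)$. Take $\sigma$ and $z$ from Lemma 5.1, and let $N=L+2\ell$.

In period $t$, let $i$ be the number of periods elapsed since the actions last completed an occurrence of $z$. If there has been no occurrence, let $i=t$. When $i<L$, the policy applies $\sigma$ to the last $i$ pairs. When $i\ge L$, it plays letter $i-L+1$ of $z$.

Writing all of $z$ resets $i$, so $i<L+\ell$ always holds. Thus the latest occurrence of $z$ lies inside the window. If there is none, the window contains the whole history. In either case $i$ is a function of the window, and we have defined a window policy of length $N$.

The completions of $z$ divide time into epochs of at most $N$ periods. Condition on the history at the start of an epoch. Until the epoch ends or $L$ periods pass, play coincides with an uninterrupted block of $\sigma$. Gaps are nonnegative, so ending the block early cannot increase their sum. By Proposition 4.2, (1) and (10), the expected sum of gaps in the epoch is at most
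$$5\eta L+\Gamma\ln S+\frac{2+\ell}{1-\beta}\le6\eta L.$$
By Lemma 5.1(a), the epoch is shorter than $L$ only if $z$ occurs entirely within the block. Its expected length is therefore at least $L/2$.

Let $n_T$ count the epochs that start before $T$. Whether an epoch is counted is known at its start. Hence
$$\sum_{t<T}\mathbb E\Delta_t\le6\eta L\,\mathbb En_T,\qquad \frac L2\,\mathbb En_T\le T+N.$$
By (2), $\limsup_T\overline{\mathcal R}(T)\le12\eta/(1-\beta)\le\varepsilon$. ∎

## 6 Lower Bound for All Controllers

The exponent $\kappa$ arises as follows. A gain that lies $k$ periods ahead matters when $\beta^k\ge\varepsilon$. Rediscovering it can take $A^k$ costly trials, which are affordable only once every $A^k/\varepsilon$ periods. Section 6.1 quantifies the cost of rediscovery. Section 6.2 constructs a process in which a small controller must pay this cost repeatedly, while a DM with unlimited memory never does.

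### 6.1 Test Stages

Given $k\ge1$ and $\delta\in(0,1/4]$, let
$$\tau=\Big\lfloor\frac{A^k}{512\,\delta^2}\Big\rfloor,\qquad m=\lceil2\tau\beta^{-k}\rceil.$$
For small $\varepsilon$, we choose $k$ and $\delta$ as follows.

- If $A\beta\le1$, take $k=1$ and $\delta=384\varepsilon/\beta$. Then $m=\Theta(\varepsilon^{-2})$.
- If $A\beta>1$, take $\delta=1/4$ and the largest $k$ with $\beta^k/(k+1)\ge768\varepsilon$. Then $\beta^k=\Theta(k\varepsilon)$. Since $A/\beta=\beta^{-\kappa}$, we get $m=\Theta((k\varepsilon)^{-\kappa})$.

In both cases, for small $\varepsilon$, we have $\tau\ge1$, $k=O(\ln(1/\varepsilon))$, and
$$\frac{\delta\beta^k}{k+1}\ge192\varepsilon,\qquad m=\Omega\big(\varepsilon^{-\kappa}\ln^{-\kappa}(1/\varepsilon)\big),\qquad m=O(\varepsilon^{-\kappa}).\tag{11}$$

A *stage* with *code* $\theta\in\mathcal U^k$ consists of $m$ rounds of $k+1$ periods. In the first $k$ periods of a round, the DM's actions spell a word and earn nothing. In the last period, action $0$ *passes* and any other action *submits* the word. The reward is then Bernoulli, with mean $1/2$ after a pass, $1/2+\delta$ after submitting $\theta$, and $1/2-\delta$ after submitting another word. Only the rewards are observed.

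The *loss* of the stage is
$$\delta\cdot\#\{\text{wrong submissions}\}+\delta\beta^k\cdot\#\{\text{rounds without a correct submission}\}.$$
We call the stage *cheap* if its loss is below $\delta\tau/2$. The next lemma uses the standard change of measure for bandits (Auer et al. 2002).

**Lemma 6.1.** *If the code is uniform and independent of the DM's information at the start of the stage, then the stage is cheap with probability at most $5/8$.*

*Proof of Lemma 6.1.* A cheap stage has fewer than $\tau/2$ wrong submissions. It also has fewer than $\tau\beta^{-k}/2\le m/4$ rounds without a correct submission, and so at least $\tau$ submissions. It therefore belongs to the event $E_\theta$ that there are at least $\tau$ submissions and a strict majority of the first $\tau$ equal $\theta$.

Stop the stage at the $\tau$-th submission, if there is one. Let $\mathbb P_\theta$ be the law of the stopped stage with code $\theta$. Let $\mathbb P_0$ be its law when every submission has mean reward $1/2-\delta$. The events $E_\theta$ are disjoint, so the average of $\mathbb P_0(E_\theta)$ over $\theta$ is at most $A^{-k}\le1/2$.

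Let $n_\theta$ count the submissions of $\theta$ in the stopped stage. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=2\delta\ln\frac{1+2\delta}{1-2\delta}\;\mathbb E_0n_\theta\le16\delta^2\,\mathbb E_0n_\theta.$$
The average over $\theta$ is at most $16\delta^2\tau A^{-k}\le1/32$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. The average of $\mathbb P_\theta(E_\theta)$ is thus at most $5/8$. ∎

**Definition.** A *test process* is a POMDP that runs in cycles of fixed length and has the following structure.

1. Each cycle consists of a preamble, possibly empty, followed by a fixed number of stages. The stages occupy at least half of the cycle.
2. The preamble pays no reward. The actions affect neither its observations nor the codes.
3. The hidden state determines the position in the cycle, the current code, and whether the current word is correct so far.

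The process is *$\alpha$-decodable* if some function of a cycle's preamble observations returns all of that cycle's codes with probability at least $1-\alpha$. This function may depend on the model.

**Lemma 6.2.** *In an $\alpha$-decodable test process, let $T$ be a multiple of the cycle length. Let $f$ be the expected fraction of stages before $T$ that are not cheap. Then*
$$\overline{\mathcal R}(T)\ge16f\varepsilon-\frac{\alpha}{1-\beta}.$$

*Proof of Lemma 6.2.* Let $V^\circ$ and $\Delta^\circ$ be the optimal value and Bellman gap when the hidden state is observed. An action affects only the reward at the end of its own round. It is therefore optimal to spell the code, and to submit exactly when the word is correct.

The first wrong letter in a round has gap at least $\delta\beta^k$. Submitting a wrong word has gap $\delta$, as does passing on a correct one. Thus the sum of $\Delta^\circ$ over a stage is at least its loss. There are at least $T/(2m(k+1))$ stages, and $m\le3\tau\beta^{-k}$. By (11),
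$$\frac1T\sum_{t<T}\mathbb E\Delta^\circ_t\ge\frac{f\delta\tau}{4m(k+1)}\ge\frac{f\delta\beta^k}{12(k+1)}\ge16f\varepsilon.$$

From period $t$ onward, a DM with the full history can follow the rule above with the decoded codes in place of the true ones. The two rules act identically in every correctly decoded cycle. Hence $\mathbb EV^*(H_t)\ge\mathbb EV^\circ(X_t)-\alpha/(1-\beta)$.

The identity of Lemma 3.1, applied to the fully observed process, gives $\mathbb E[V^\circ(X_t)-\sum_j\beta^jR_{t+j}]\ge\mathbb E\Delta^\circ_t$. Therefore $\mathcal R_t\ge\mathbb E\Delta^\circ_t-\alpha/(1-\beta)$, and averaging over $t$ proves the lemma. ∎

### 6.2 Hiding the Codes in a Table

The preamble will display a large table, and only afterwards reveal which entry contains the codes. The hidden state needs to hold just that entry and its address. The controller, which does not yet know the address, faces the index problem of one-way communication (Kremer et al. 1999).

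**Theorem 2.** *There are constants $c,C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, $M\ge2A$ and $S\ge(\varepsilon^{-1}\ln M)^C$. There is a POMDP with at most $S$ hidden states and $M$ observations in which every $\varepsilon$-optimal $B$-bit controller satisfies*
$$B\ge c\,\frac{\varepsilon^{-\kappa}\,\ln S\,\ln M}{\ln^{\kappa+1}(1/\varepsilon)}.$$

*Proof of Theorem 2.* Let $n=\lfloor\ln S/(2k\ln A)\rfloor$ and $b=\lfloor\log_A(M/2)\rfloor$. Both are at least $1$ when $C$ is large. An observation consists of a vector in $\mathcal U^b$ and a reward bit.

At the start of each cycle, draw codes $\theta=(\theta_1,\dots,\theta_n)\in\mathcal U^{nk}$ and an address $J\in\{1,\dots,m\}\times\{1,\dots,b\}$, uniformly and independently. The cycle has three parts.

1. *Table, $mnk$ periods.* A table with $m$ rows and $b$ columns, whose entries lie in $\mathcal U^{nk}$, is displayed row by row. Each period shows one letter of each entry in the current row. Entry $J$ is $\theta$, and all other letters are independent and uniform.
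2. *Address, $m$ periods.* The displayed vector is zero, except for a $1$ in the period and coordinate specified by $J$.
3. *Tests, $nm(k+1)$ periods.* There are $n$ stages, with codes $\theta_1,\dots,\theta_n$.

This is a $0$-decodable test process. Its hidden state consists of the position in the cycle, $J$, $\theta$, and one bit recording whether the current word is correct so far. The number of states is at most
$$2nm(k+1)\cdot mb\cdot A^{nk}\cdot2\le4m^2b\,\sqrt S\,\log_2S.$$
By (11), this is at most $S$ when $C$ is large and $\varepsilon_0$ is small.

Suppose that $B\le nmb/32$, and fix a cycle. Let $\Theta_j$ be entry $j$ of the table, and let $Z$ be the controller's memory when the table ends. The entries are independent and uniform, the pair $(\Theta,Z)$ is independent of $J$, and $\theta=\Theta_J$. Consequently,
$$I(\theta;Z,J)=\frac1{mb}\sum_jI(\Theta_j;Z)\le\frac{I(\Theta;Z)}{mb}\le\frac{B\ln2}{mb}\le\frac n{32}.\tag{12}$$

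Let $Z^{(i)}$ be the memory at the start of stage $i$. It is generated from $(Z,J,\theta_1,\dots,\theta_{i-1})$ and independent randomness. Data processing, independence of the codes and the chain rule give
$$\sum_{i=1}^nI(\theta_i;Z^{(i)})\le\sum_{i=1}^nI(\theta_i;Z,J\mid\theta_1,\dots,\theta_{i-1})=I(\theta;Z,J)\le\frac n{32}.$$
By the inequalities of Pinsker and Jensen, the law of $(\theta_i,Z^{(i)})$ is within total variation distance $1/8$ of the product of its marginals, on average over $i$.

The law of stage $i$ is a fixed kernel applied to $(\theta_i,Z^{(i)})$. Under the product law, Lemma 6.1 applies. The expected fraction of cheap stages is therefore at most $5/8+1/8=3/4$ in every cycle. Lemma 6.2 gives $\overline{\mathcal R}(T)\ge4\varepsilon$ at the end of every cycle, so the controller is not $\varepsilon$-optimal.

Thus $B>nmb/32$ is necessary. The claim follows from (11), $n=\Omega(\ln S/\ln(1/\varepsilon))$ and $b=\Omega(\ln M)$. ∎

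Let $N^*$ and $B^*$ be the least window length and number of bits that permit $\varepsilon$-optimality in every POMDP with at most $S$ hidden states and $M$ observations.

**Corollary 6.3.** *In the range of Theorem 2,*
$$N^*=\tilde\Theta(\varepsilon^{-\kappa}\ln S),\qquad B^*=\tilde\Theta(\varepsilon^{-\kappa}\ln S\,\ln M).$$

*Proof of Corollary 6.3.* Combine Theorems 1 and 2 with the fact that $N\log_2(AM)+1$ bits store a window of length $N$. ∎

**Remark.** Averaging over time is essential for a bound logarithmic in $S$. Take $n=k=b=1$, $\delta=1/4$, a table with any number $m$ of rows, and a single test round per cycle. This process has $S=O(m^2)$ states. By (12), a controller with $B\le m/32$ plays the correct letter with probability at most $5/8$. In that period, $\mathcal R_t\ge3\beta/32$. Keeping $\mathcal R_t$ below this constant in every period thus requires $\Omega(\sqrt S)$ bits.

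## 7 Learning an Unknown Model

The DM now knows $\beta$, $r$, $\varepsilon$ and the bound $S$, but neither $P$ nor the initial law. There is one trajectory and no reset. We say that a learner *succeeds from $T_0$* if $\overline{\mathcal R}(T)\le\varepsilon$ for all $T\ge T_0$, in every POMDP with at most $S$ hidden states. Section 7.1 bounds $T_0$, and Section 7.2 also accounts for computation. The upper bounds take $\varepsilon\le1/2$ and $\eta=(1-\beta)\varepsilon/15$.

We use Laplace's rule, which forecasts each symbol in proportion to one plus its past count. On an alphabet of size $a$, it assigns a sequence of length $n$ with counts $(n_y)$ the probability
$$\binom{n+a-1}{a-1}^{-1}\frac{\prod_yn_y!}{n!}\ \ge\ (n+1)^{1-a}\prod_y\pi(y)^{n_y},\tag{13}$$
where $\pi$ is any distribution on the alphabet. The inequality holds because a multinomial probability is at most one.

### 7.1 Number of Periods

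The upper bound below uses the usual mixture code for hidden Markov models (see, e.g., Han et al. 2024).

**Proposition 7.1.** *Some learner succeeds from $T_0=\tilde O\big(\varepsilon^{-\kappa}S^2M\ln(SM)\big)$. There is a constant $C$ such that, for small $\varepsilon$, binary rewards and $S\ge C\ln(1/\varepsilon)$, every learner needs $T_0=\tilde\Omega(\varepsilon^{-\kappa})$.*

*Proof of Proposition 7.1.* Consider an auxiliary process with a uniform initial hidden state. At each pair $(x,u)$, it draws $(x',y)$ by Laplace's rule, using the counts of that pair. Let $q$ be its conditional law of the next observation.

Apply (13) along each hidden path and sum over paths. This bounds (10) by $\ln S+S^2AM\ln(L+1)$, after any history. Take the least $L$ with
$$\eta L\ge\Gamma\big(\ln S+S^2AM\ln(L+1)\big)+\frac2{1-\beta},$$
and run $\sigma$ in consecutive blocks. By Proposition 4.2, each block has expected total gap at most $6\eta L$. For $T\ge L$, (2) then gives $\overline{\mathcal R}(T)\le13\eta/(1-\beta)\le\varepsilon$.

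For the lower bound, build a fixed code $\theta$ into the kernel and repeat its rounds forever. This is a $0$-decodable test process with an empty preamble. Since all rounds are alike, $2(k+1)$ hidden states realize it. By Lemma 6.1, for some $\theta$ the first stage fails to be cheap with probability at least $3/8$. Lemma 6.2 gives $\overline{\mathcal R}(m(k+1))\ge6\varepsilon$. Hence $T_0>m(k+1)$, and (11) applies. ∎

### 7.2 Computation

The preceding learner takes time exponential in $S$. Short blocks avoid this.

**Theorem 3.** *There is a learner that succeeds from*
$$T_0=S^{\,O\left(\varepsilon^{-\kappa}\ln^3(1/\varepsilon)\ln(AM)\right)}$$
*and, for every $T\ge T_0$, uses $\mathrm{poly}(T)$ arithmetic operations in the first $T$ periods.*

*Proof of Theorem 3.* Let $L=\lceil(\Gamma\ln S+2/(1-\beta))/\eta\rceil$ and $T_0=4L(AM)^{2L}$. Run $\sigma$ in consecutive blocks of length $L$. In each block, $q(\cdot\mid s,u)$ is Laplace's rule applied to the observations that followed $(s,u)$ in earlier blocks. Computing $W$ and $g$ takes $O((AM)^L)$ operations per block.

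Consider the first $n=\lceil T/L\rceil$ blocks. Each pair $(s,u)$ occurs at most once per block, so (13) applies to it with $\pi=q_0(\cdot\mid s,u)$. The number of such pairs, multiplied by $M-1$, is at most $(AM)^L$. Together with (1) and (10), this bounds the total expected forecast error by
$$n\ln S+(AM)^L\ln(n+1).$$
Summing Proposition 4.2 over the blocks gives
$$\sum_{t<T}\mathbb E\Delta_t\le6\eta Ln+\Gamma(AM)^L\ln(n+1).$$
We have $\Gamma\le2\eta L$ and $\ln(n+1)\le\sqrt n$. For $T\ge T_0$, we also have $(AM)^L\le\sqrt n/2$. The right side is then at most $7\eta Ln\le14\eta T$. By (2), $\overline{\mathcal R}(T)\le15\eta/(1-\beta)=\varepsilon$. ∎

For rational inputs, the bit complexity is also polynomial in $T$ and the input length. Each number is obtained from the inputs and counts by a computation of depth $O(L\ln(AM))=O(\ln T_0)$, and so has polynomially many digits.

The matching lower bound rests on the following assumption. The fastest known algorithms for this problem take time $2^{O(d/\ln d)}$ (Blum et al. 2003).

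**Assumption 1 (LPN).** Let $\zeta\in\{0,1\}^d$ be a uniform secret. An LPN sample is $(x,\langle x,\zeta\rangle\oplus\nu)$, where $x\in\{0,1\}^d$ is uniform and $\nu$ is an independent Bernoulli$(1/4)$ bit. For every $\gamma<1$, no randomized algorithm running in time $\exp(O(d^\gamma))$ distinguishes independent LPN samples from uniform strings with advantage bounded away from zero.

Sharan et al. (2018) embed noisy parities in a hidden Markov model. We use them to encrypt the code of a test stage, by the method of Gilbert et al. (2008).

For the next theorem, $\beta$ is rational and $1/\varepsilon$ is an integer. An observation consists of two bits, the second being the reward. Given a constant $C$, call a learner *$\kappa'$-efficient* if the following holds for all small $\varepsilon$ and $S=\lceil\varepsilon^{-C}\rceil$. It succeeds from $T_0=\exp(\varepsilon^{-\kappa'})$, and it runs the first $T\ge T_0$ periods in time $\mathrm{poly}(T)$.

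**Theorem 4.** *Let $C$ be sufficiently large. A $\kappa'$-efficient learner exists for every $\kappa'>\kappa$. Under Assumption 1, none exists for any $\kappa'<\kappa$.*

*Proof of Theorem 4.* The first claim follows from Theorem 3.

Suppose that a $\kappa'$-efficient learner exists with $\kappa'<\kappa$. Increasing $\kappa'$ if necessary, we may take rationals $0<\kappa'<\kappa_1<\kappa$. Given a large $d$, set $\varepsilon=1/\lceil d^{1/\kappa_1}\rceil$, and take the stage parameters from Section 6.1. Choose an odd $\rho=O(\ln(1/\varepsilon))$ with
$$k\lceil\log_2A\rceil\,e^{-\rho/8}\le(1-\beta)\varepsilon.$$

Given a source of samples, we simulate the following cycle repeatedly. Draw a fresh uniform code $\theta$ and write it with $k\lceil\log_2A\rceil$ bits. For each of these bits $v$, take $\rho$ samples $(x,y)$. For each sample, display the $d$ bits of $x$ and then $y\oplus v$, one bit per period. Finish the cycle with one stage whose code is $\theta$.

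The preamble has length $O(\varepsilon^{-\kappa_1}\ln^2(1/\varepsilon))$. By (11), this is at most $m(k+1)$ for large $d$.

Run the learner for $T$ periods, where $T$ is a multiple of the cycle length between $T_0$ and $2T_0$. Pick one of the stages uniformly at random, and report whether it was cheap. This takes time $\exp(O(d^{\kappa'/\kappa_1}))$. Let $f$ be the probability that the chosen stage was not cheap.

If the samples are uniform, each code is independent of everything the learner has seen before its stage. Lemma 6.1 gives $f\ge3/8$.

If they are LPN samples, fix $\zeta$. The simulation is then a test process with $\zeta$ built into its kernel. Its hidden state holds the position in the cycle, $\theta$, the running value of $\langle x,\zeta\rangle$, and the bit recording whether the current word is correct. There are at most $8m(k+1)A^k\le\varepsilon^{-C}$ states.

A decoder that knows $\zeta$ recovers each bit of $\theta$ by a majority vote. By Hoeffding's inequality, each vote fails with probability at most $e^{-\rho/8}$, so the process is $(1-\beta)\varepsilon$-decodable. Lemma 6.2 gives $\varepsilon\ge16f\varepsilon-\varepsilon$, and hence $f\le1/8$.

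The report distinguishes the two sources with advantage at least $1/4$. Since $\kappa'/\kappa_1<1$, this contradicts Assumption 1. ∎

## 8 Concluding Remarks and Discussion

A single exponent determines the window length, the memory, the amount of data and, under Assumption 1, the computation needed to control a general discounted POMDP. When $A\beta\le1$, it equals $2$, as in prediction. When $A\beta>1$, the number of action sequences grows faster than discounting reduces their importance, and control needs polynomially more memory than prediction.

The guarantees concern the time-averaged residual regret with observed rewards. They complement the results obtained under filter stability, which give stronger conclusions for a restricted class of models. The remark in Section 6.2 shows that a guarantee in every period is incompatible with memory logarithmic in $S$. Theorems 1 and 3 use the hidden states only through (1), so they hold for any history-dependent environment that satisfies this inequality for some forecaster $q_0$.

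Two questions remain. The upper and lower bounds on memory differ by a power of $\ln(1/\varepsilon)$, which we have not optimized. In addition, Theorem 2 requires $S$ to exceed a fixed power of $\varepsilon^{-1}\ln M$, and the exact memory requirement for smaller state spaces is open.
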